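\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf A transfer principle for beta identities\\ on symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract}: Many explicit laws of random continued fractions
rest on identities between independent real beta variables. We give general
criteria for such an identity to hold for matrices. A \emph{beta word} is a law
built from a beta variable by homographies, multiplications by independent beta
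variables and power tilts, all shape parameters and tilt exponents being
proportional to a scale $t$. For two words that are unimodal and nonresonant,
two conditions checked on the real line, equality in law for real variables and
large $t$ implies equality on every symmetric cone. It is also equivalent to the
equality of two finite tables of exponents and of two modes. For words without
tilts we give a criterion with no side condition: an identity holds on all
symmetric cones, at all scales, if and only if it holds for free random variables
at all large scales. A second equivalent condition is that the real identity
survives weighting by powers of the denominator. We apply the principle to
random continued fractions.

\medskip\noindent{\it Keywords:} Beta distribution, symmetric cones, random
continued fractions, middle convolution, free probability.}

\section{Introduction}

Let $G_p$ and $G_q$ be independent gamma variables with shapes $p,q$ and a common
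scale. The laws of $G_p/(G_p+G_q)$ and $G_p/G_q$ are the beta distributions
$\beta^{(1)}_{p,q}$ and $\beta^{(2)}_{p,q}$. They satisfy many identities. For
instance, with $X$ and $W$ independent,
\begin{equation}\label{i1}
X\sim\beta^{(1)}_{a,a'},\quad W\sim\beta^{(2)}_{a+a',a'}
\quad\Longrightarrow\quad \frac1{1+WX}\sim\beta^{(1)}_{a',a}.
\end{equation}
Iterating an identity of this kind gives the law of a random continued fraction;
see Chamayou and Letac \cite{CL}. Asci, Letac and Piccioni \cite{ALP} made the
first parameter of $W$ arbitrary by introducing the beta-hypergeometric laws.
Letac and Piccioni \cite[Theorem 3.2]{LP} went on to the five-parameter laws
$BH(v)$, $v=(a,b,p,q,d)$, with density proportional to
$x^{a-1}(1-x)^{b-1}{}_2F_1(p,q;d;x)$ on $(0,1)$. They showed that
\begin{equation}\label{i2}
X\sim BH(v),\quad W\sim\beta^{(2)}_{a+b-p,\,d-a}
\quad\Longrightarrow\quad \frac1{1+WX}\sim BH(v'),
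\end{equation}
where $v'=(d-a,\ a+b-p,\ b+d-p-q,\ b,\ b+d-q)$. This holds in particular when
the coordinates of $v$ and $v'$ are all positive.

Hassairi, Masmoudi and Regaig \cite{HMR} introduced the three-parameter laws of
\cite{ALP} on symmetric matrices, and studied the matrix form of their identity.
Other matrix versions of real identities are due to Bernadac \cite{Be} and to
Arista, Bisi and O'Connell \cite{ABO}. Matrix identities in turn yield free ones
as the size grows \cite{Sz,KS}. To our knowledge, each matrix version has needed
its own computation, and no general theorem says which identities have one.

This paper provides such a theorem for \emph{beta words}, a class of laws that
contains the finite beta continued fractions and both sides of (\ref{i1}) and
(\ref{i2}). We consider identities that remain true when all the parameters are
multiplied by a large number $t$, as these two do.

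Theorem \ref{T1} states that a real identity of this kind between unimodal
nonresonant words holds on every symmetric cone. There is no bound on the length
of the words, and no use is made of how the real identity was proved. The theorem
also reduces such an identity, already on $\R$, to a finite computation of
exponents and the comparison of two modes. Theorem \ref{T2} concerns words
without tilts and needs neither hypothesis. It characterizes the identities valid
on all cones, both in terms of real variables and in terms of free variables.
In particular, these free identities are exact for matrices of every finite size.
The scaling assumption cannot be dropped, and we do not know whether nonresonance
can be removed from Theorem \ref{T1}.

The proof shows that each identity is a formal consequence of the beta integral.
A Morse-theoretic argument then turns the formal equality into an exact one. The
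rule for the exponents is that of Katz's middle convolution \cite{Ka}, in the form
given by Oshima \cite{Os}. Its relation to Weyl groups is due to Crawley-Boevey
\cite{CB}, and Gan's reflection functors \cite{Ga} are an algebraic analogue in
higher rank. We prove the facts of this kind that we need, by an induction
modelled on the usual one for Coxeter groups.

Section 2 defines beta words and attaches to each of them a table of exponents and
a rational curve. Section 3 contains the main theorems and their application to
continued fractions.

\section{Matrix variate beta words}

Let $V$ be a simple Euclidean Jordan algebra of dimension $n$ and rank $r$, and
put $\kappa=n/r$. We write $e$ for its unit, $\Delta$ for its determinant, $P$ for
its quadratic representation, $\Omega$ for its cone and $K$ for the identity
component of its automorphism group. The inner product is
$\langle x,y\rangle=\tr(xy)$. Our reference is \cite{FK}. We set
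$$x\star y=P(x^{1/2})y\qquad(x\in\Omega).$$
For real symmetric matrices, $\kappa=(r+1)/2$ and $x\star y=x^{1/2}yx^{1/2}$.
The real case is $V=\R$, $\kappa=1$. For $p,q>\kappa-1$, the laws
$\beta^{(1)}_{p,q}$ and $\beta^{(2)}_{p,q}$ have densities proportional to
$$\Delta(x)^{p-\kappa}\Delta(e-x)^{q-\kappa}\ \hbox{ on }\Omega\cap(e-\Omega),
\qquad \Delta(x)^{p-\kappa}\Delta(e+x)^{-p-q}\ \hbox{ on }\Omega .$$

\begin{definition}
A \emph{beta word} $A$ is a finite list of instructions acting on a variable $X$
and on an open interval $J$ containing its spectrum. It starts from
$X\sim\beta^{(1)}_{tp_0,tq_0}$ and $J=(0,1)$, where $p_0,q_0>0$. Each further
instruction is one of the following.
\begin{itemize}
\item \emph{Homography.} Replace $X$ by $h(X)$ and $J$ by $h(J)$, where $h$ is a
real homography mapping $J$ into $(0,\infty)$.
\item \emph{Multiplication.} Replace $X$ by $X\star W$, where $W$ is a new
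independent variable of law $\beta^{(1)}_{tp,tq}$ or $\beta^{(2)}_{tp,tq}$, with
$p,q>0$. Replace $J$ by $(0,\sup J)$ or $(0,\infty)$ respectively.
\item \emph{Tilt.} Weight the probability by $|\Delta(X-ce)|^{t\tau}$, where
$\tau\in\R$ and $c\in\R\setminus J$.
\end{itemize}
The scale $t$ is \emph{admissible} on $V$ if all beta parameters exceed $\kappa-1$
and the product of the tilts is integrable. The normalized law of the final
variable is then denoted by $A_V(t)$. It is $K$-invariant.
\end{definition}

Let $W_0,\dots,W_L$ be the beta variables of $A$. Let $X_0=W_0$ and
$X_j=Y_j\star W_j$, where $Y_j$ is a homographic function of $X_{j-1}$. Given
$Y_j=y$, the density of $X_j$ at $x$ is a constant times
\begin{equation}\label{ker}
\Delta(y)^{\kappa-tp-\mu}\,\Delta(y\mp x)^{\mu-\kappa}\,\Delta(x)^{tp-\kappa}.
\end{equation}
For the first kind we take the upper sign, $\mu=tq$ and $0<x<y$. For the second
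kind we take the lower sign and $\mu=\kappa-t(p+q)$. Hence the weighted density of
$(X_0,\dots,X_L)$ is proportional to $\rho\,e^{-t\Phi}$ on an open set
$\mathcal D$. Here $\rho$ and the \emph{phase} $\Phi$ are analytic and independent
of $t$, and
\begin{equation}\label{phase}
\Phi=\sum_{j=0}^L\tr\psi_j(X_j)+\sum_{j=1}^L b_j\log\Delta(Y_j\mp X_j),
\end{equation}
with $b_j=-q$ or $p+q$. The functions $\psi_j$ do not depend on $V$. Let $\Phi_0$
be the phase of the word with its tilts removed. It is the sum of the phases of
the $W_j$, so it is nonnegative and proper. For $V=\R$ we write $\varphi$ and
$\varphi_0$.

\begin{definition}
The word is \emph{unimodal} if $\varphi$ has exactly one critical point, this
point is nondegenerate, and $\varphi\ge\delta\varphi_0-C$ for some $\delta>0$ and
$C$. The value of the final variable at the critical point is the \emph{mode}.
\end{definition}

Every word without tilts is unimodal. Its mode is obtained by replacing each beta
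variable by $p/(p+q)$ or $p/q$, according to its kind. Appending homographies and
multiplications to a unimodal word keeps it unimodal. We shall often use the
expansion
\begin{equation}\label{jet}
\log|\Delta(xe+H)|=r\log|x|+\frac{\tr H}{x}-\frac{\langle H,H\rangle}{2x^2}
+O(\|H\|^3).
\end{equation}

\begin{prop}\label{P1}
If $A$ is unimodal, then on every $V$ the phase $\Phi$ has exactly one critical
point. It consists of multiples of $e$ and is nondegenerate. Moreover
$\Phi\ge\delta\Phi_0-rC$ for some $\delta>0$. In particular $\Phi$ is proper, and
all large $t$ are admissible.
\end{prop}

\begin{proof}
At a critical point, the gradient in $X_L$ vanishes. So $(Y_L\mp X_L)^{-1}$, and
hence $X_{L-1}$, lies in the associative algebra $\R[X_L]$. The gradients in
$X_{L-1},\dots,X_1$ give in turn the same conclusion for $X_{L-2},\dots,X_0$. Thus
all the $X_j$ are diagonal in one Jordan frame. On such configurations $\Phi$ is a
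sum of $r$ copies of $\varphi$, and each copy must be at its critical point.
Conversely, by (\ref{jet}), this scalar configuration is critical, and its Hessian
is that of $\varphi$ tensored with the identity of $V$.

We may take $\delta<1$. Then $\Phi-\delta\Phi_0$ has the form (\ref{phase}) with
coefficients $(1-\delta)b_j$. For $j=1,\dots,L$ in turn, apply an element of $K$
to $(X_j,\dots,X_L)$. Only the term containing $b_j$ changes, and we choose the
element that minimizes it. For the first kind this term is infinite on the
boundary of the constraint $X_j<Y_j$, so the minimum is interior.

At the minimum, $Z=(Y_j\mp X_j)^{-1}$ satisfies $\langle Z,DX_j\rangle=0$ for every
derivation $D$. Take $D=[R_u,R_v]$, where $R_u$ is multiplication by $u$. This
gives $[R_Z,R_{X_j}]=0$. Hence $Z$, $X_j$ and $Y_j$ are diagonal in one frame
\cite[Lemma X.2.2]{FK}. Since $K$ is transitive on ordered frames, a further
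element fixing $Y_j$ carries this frame to the one chosen for $X_{j-1}$. We reach
a diagonal configuration without increasing $\Phi-\delta\Phi_0$, and there this
function is at least $-rC$.
\end{proof}

We now attach exponents to a word. An \emph{exponent} is a formal expression
$\lambda=\lambda^0t+\lambda^1\kappa$ with $\lambda^0\in\R$ and
$\lambda^1\in\mathbb Z$. We call $\lambda^0$ its \emph{slope}. A \emph{block} is an
exponent together with a positive integer, its size. A \emph{scheme of rank $N$}
assigns to each $c\in\R\cup\{\infty\}$ a multiset of blocks of total size $N$. At
all but finitely many points there is a single block, of exponent $0$.

\begin{definition}\label{D3}
The \emph{scheme of a word} is computed as follows. We start with rank $1$ and the
exponents $tp_0-\kappa$ at $0$, $tq_0-\kappa$ at $1$ and $-t(p_0+q_0)$ at $\infty$.
A homography carries the blocks at $c$ to $h(c)$. A tilt adds $t\tau$ to the
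exponents at $c$ and $-t\tau$ to those at $\infty$. A multiplication, with $\mu$ as
in (\ref{ker}), has the following marks.
$$\begin{array}{l|ccc}
 & c=0 & c=\infty & \hbox{other }c\\ \hline
\hbox{incoming mark} & tp+\mu-\kappa & -tp & 0\\
\hbox{outgoing mark} & tp-\kappa & -tp-\mu & 0
\end{array}$$
At each point, delete one largest block whose exponent is the incoming mark, if
there is such a block. The new rank $N'$ is the total size of the surviving blocks,
over all points, minus $N$. Add $\mu$ to the surviving exponents at the points
$c\ne0,\infty$. At each point, bring the total size to $N'$ by adding, if needed,
one block whose exponent is the outgoing mark. For the second kind, finally replace
each $c$ by $-c$.

The word is \emph{resonant} if, in some multiplication, the exponent of a surviving
block differs by a nonzero multiple of $\kappa$ from the incoming mark at its point
before the step, or from the outgoing mark after the step.
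\end{definition}

Thus the deletions, which are the source of identities, are allowed, and only
cancellations that fail by a multiple of $\kappa$ are excluded. Proposition
\ref{P4} shows that the procedure is well defined for unimodal nonresonant words.

Next we set up a formal calculus. A \emph{germ} at $x\in\R$ is a formal series
$$f=e^{tS}(a_0+a_1t^{-1}+\cdots),$$
where $S$ and the $a_i$ are analytic on a common neighbourhood of $xe$ and $a_0>0$.
We identify germs whose ratio does not depend on the point of $V$.

Germs are integrated formally, by Laplace's series at a nondegenerate critical
point of the exponent. The Hessian may have any signature: up to a constant factor,
the series is that of stationary phase for imaginary $t$ \cite[Section 7.7]{Ho}.
By uniqueness of asymptotic expansions, formal integration obeys the change of
variables formula. It also obeys Fubini's theorem when the partial integrals are
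nondegenerate.

All our germs are built from powers of determinants. By (\ref{jet}) and induction,
they are related to the corresponding real germs, with data $S_\R$ and $a_\R$, by
\begin{equation}\label{scal}
\begin{gathered}
S(xe+H)=rS_\R(x)+S_\R'(x)\tr H+\tfrac12S_\R''(x)\langle H,H\rangle+O(\|H\|^3),\\
a_0(xe)=\hbox{const}\cdot a_\R(x)^n .
\end{gathered}
\end{equation}
In particular, nondegeneracy can be checked on $\R$. Put $\eta=S_\R'(x)$. For an
exponent $\lambda$ with $\lambda^0\neq0$, set
$$I^\lambda f(Y)=\int f(X)\,|\Delta(X-Y)|^{\lambda-\kappa}\,dX .$$
This is a germ at $y=x+\lambda^0/\eta$. On $\R$ the second derivative of the
exponent of the integrand, divided by $t$, is $-\lambda^0(x-y)^{-2}\,dy/dx$. So
$I^\lambda f$ is defined when $\eta\neq0$ and $dy/dx\ne0$.

\begin{prop}\label{P2}
Whenever the transforms involved are defined,
$$I^\lambda I^\mu f=I^{\lambda+\mu}f,\qquad I^{-\mu}I^\mu f=f,\qquad
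I^\mu|\Delta(\cdot-ce)|^\lambda=|\Delta(\cdot-ce)|^{\lambda+\mu}.$$
In the first and third formulas we assume that $\lambda^0$, $\mu^0$ and
$\lambda^0+\mu^0$ are nonzero.
\end{prop}

\begin{proof}
The substitution $Y=Z\pm(\pm(X-Z))\star U$, with the sign for which
$\pm(X-Z)\in\Omega$, gives the formal beta integral
$$\int|\Delta(X-Y)|^{\mu-\kappa}|\Delta(Y-Z)|^{\lambda-\kappa}dY
=\hbox{const}\cdot|\Delta(X-Z)|^{\lambda+\mu-\kappa}.$$
The critical point $U=\lambda^0e/(\lambda^0+\mu^0)$ is nondegenerate. This proves
the third formula, after a shift of $\lambda$ by $\kappa$, and the first by
Fubini's theorem.

For $\sigma$ of small nonzero slope, it follows that
$I^\sigma I^{-\mu}I^\mu f=I^{\sigma-\mu}I^\mu f=I^\sigma f$. Now $I^\sigma$ is
injective. Indeed, it transforms the graph of $\nabla S$ by an invertible map, and
the sequence $(a_i)$ by a triangular operator with invertible diagonal. The second
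formula follows.
\end{proof}

We give each germ a \emph{weight}, which is an exponent $\mu$. Under a homography
$h$, a germ of weight $\mu$ becomes
$\tilde f(h(X))=f(X)|\Delta(h'(X))|^{-(\kappa+\mu)/2}$. Densities have weight
$\kappa$. We use two operations.
\begin{itemize}
\item The \emph{twist} by $\lambda$ at $c$ multiplies $f$ by
$|\Delta(X-ce)|^\lambda$, or by $1$ if $c=\infty$, and replaces $\mu$ by
$\mu-\lambda$.
\item The \emph{Euler transform} $E$ replaces $f$ by $I^\mu f$ and $\mu$ by $-\mu$.
\end{itemize}
Both commute with homographies. This follows from the Jacobian
$|\Delta(h'(X))|^\kappa$ and from Hua's identity \cite[Lemma X.4.4]{FK}, in the form
$$|\Delta(h(X)-h(Y))|=|\Delta(X-Y)|\,|\Delta(h'(X))\Delta(h'(Y))|^{1/2}.$$

A tilt is a pair of twists. By (\ref{ker}), a multiplication consists of the twists
by the opposites of the incoming marks, then $E$, then the twists by the outgoing
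marks, and finally $x\mapsto-x$ for the second kind. Accordingly, Definition
\ref{D3} splits into two rules. A twist adds $\lambda$ to the exponents at $c$. The
\emph{Euler rule} deletes a largest block of exponent $0$ at each point, computes
$N'$ as before, adds $\mu$ to all surviving exponents, and completes with blocks of
exponent $0$. Both rules preserve the \emph{Fuchs relation}
\begin{equation}\label{fuchs}
N\mu+\sum_{\rm blocks}\hbox{size}\times\hbox{exponent}=-\kappa ,
\end{equation}
which holds initially.

For a unimodal word, the Hessian of $\Phi$ at its minimum is positive definite. We
may therefore integrate $X_0,\dots,X_{L-1}$ successively. We obtain a germ $f_A$ at
the mode, the \emph{formal density} of $A$.

On $\R$, put $\nu=a_\R^2\,dx$, up to a constant factor. The three operations act on
$(x,\eta,\nu)$ as follows:
\begin{equation}\label{ops}
\begin{array}{llll}
\hbox{twist:}& x, & \eta+\lambda^0/(x-c), & (x-c)^{2\lambda^1}\nu;\\
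\hbox{homography:}& h(x), & \big(\eta-\mu^0h''/(2h')\big)/h',\quad & (h')^{-\mu^1}\nu;\\
\hbox{Euler transform:}\quad& y=x+\mu^0/\eta,\quad & \eta, & (x-y)^{2\mu^1}\nu .
\end{array}
\end{equation}
We start from a product of powers, for which $x=u$ and $\eta$ is rational in $u$.
Then $x,\eta,\nu$ remain rational in $u\in\mathbb P^1(\mathbb C)$. The maps
(\ref{ops}) of the $(x,\eta)$-plane are birational, so $u$ is a rational function
of $(x,\eta)$. We call $(x,\eta)$ the \emph{curve}.

For a unimodal word, these maps are biregular along the critical configuration.
Hence, \emph{near the point $(\hbox{mode},0)$, the curve is just the graph of
$S_\R'$}.

A curve has blocks too. Let $u$ be a point with $x(u)=c$ finite, and put
$$k=\ord_u(x-c),\qquad s=(x-c)\eta,\qquad \ell=\ord_u(s-s(u)).$$
The value $s(u)$ is finite for our curves, as the next proof shows. Let
$m(k,\ell)$ be the sequence $(\ell,\dots,\ell,\ k\bmod\ell)$ of sum $k$, which is
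$(k)$ if $\ell\ge k$. Add these sequences term by term over the points $u$ with
given $c$ and given $s(u)$. The nonzero terms are the sizes of the \emph{blocks of
slope $s(u)$ at $c$}. Their total size at $c$ is $N=\deg x$.

A homography finite at $c$ changes $s$ only by $O(x-c)$. It therefore preserves
these blocks, and this defines them at $\infty$. A twist shifts the slopes at its
own point and changes nothing else. For a product of powers, the slopes are those
of its exponents.

\begin{prop}\label{P3}
Suppose that $\mu^0\ne0$, and apply the Euler rule to the blocks of a curve, with
slopes in place of exponents. The resulting rank $N'$ is $\deg y$. If $y$ is
constant, then $N=1$. Otherwise the rule gives the blocks of the transformed curve,
and each completing block is a largest block of slope $0$.
\end{prop}

\begin{proof}
If $y$ is constant, then $\eta=\mu^0/(y-x)$ is a function of $x$. So $N=1$, only
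one block survives, and $N'=0$.

Suppose that $y$ is not constant. Fix $u$, and choose a homography after which
$x(u)$ and $y(u)$ are finite. Let $d=\ord_u(x-y)$, which is the order of the pole of
$\eta$. If $d=0$, then $u$ contributes only to the first block of slope $0$, both
before and after the transform.

If $d>0$, then $x(u)=y(u)=c$ and $s'=(y-c)\eta=s+\mu^0$. So $s'(u)$ is finite, and
$\ell$ is the same on both sides. We have $k=d+\ord_us$. Thus the sequence of $u$ is
$m(d,\ell)$ if $s(u)\neq0$, and is $\ell$ followed by $m(d,\ell)$ if $s(u)=0$. The
same holds after the transform, with $s'$ in place of $s$.

Delete the first block of slope $0$ at each point, on both sides. What remains is
the same family of sums of sequences $m(d,\ell)$, with slopes shifted by $\mu^0$.
Its total size is $\sum_ud$, the number of solutions of $x=y$, which is
$\deg x+\deg y$.
\end{proof}

\begin{prop}\label{P4}
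Let $A$ be unimodal and nonresonant. Its scheme is well defined, and its sizes and
slopes are those of the curve of $A$. The triple $(x,\eta,\nu)$ determines the
scheme. Conversely, the scheme determines the curve as a subset of the plane.
\end{prop}

\begin{proof}
We argue by induction on the operations. By nonresonance, two blocks at one point
with the same slope have the same exponent, and a block with the slope of a mark
has that mark as exponent. So the rule for exponents agrees with the rule for
slopes. Proposition \ref{P3} applies, with $y$ nonconstant by unimodality. This
proves the first assertion.

Let $\lambda$ be the exponent of the blocks to which $u$ contributes. We claim
that, in a coordinate where $x(u)$ is finite,
$$\ord_u\nu=2\lambda^1k .$$
This is true initially, and twists and homographies preserve it. Consider an Euler
transform, in the notation of the last proof. Either $k=d$, or $\lambda$ has slope
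$0$ and then $\lambda=0$. In both cases $\ord_u\nu=2\lambda^1d$. By (\ref{ops}) the
new order is $2(\lambda^1+\mu^1)d$. If $d=0$, the new exponent is $0$ and the claim
holds. If $d>0$, the new exponent is $\lambda+\mu$. Then either the new value of
$k$ is $d$, or $\lambda+\mu$ has slope $0$ and so vanishes. The claim follows, and
so $\nu$ determines the integers $\lambda^1$.

Finally, take any curve with the blocks of $A$, and undo the operations of $A$ in
reverse order. By Proposition \ref{P3}, the blocks run backwards through the schemes
of $A$. We end with a curve of rank $1$ having the initial slopes, and this can only
be $\eta=p_0/x-q_0/(1-x)$.
\end{proof}

\section{Characterizations of the identities in law}

Our main result is the following.

\begin{theorem}\label{T1}
Let $A$ and $B$ be unimodal nonresonant beta words. The following statements are
equivalent.
\begin{enumerate}
\item[(i)] $A_\R(t)=B_\R(t)$ for all large $t$.
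\item[(ii)] For some $V$, we have $A_V(t)=B_V(t)$ for an unbounded set of $t$.
\item[(iii)] $A$ and $B$ have the same scheme and the same mode.
\item[(iv)] $A_V(t)=B_V(t)$ for every $V$ and every $t$ admissible for both words.
\end{enumerate}
\end{theorem}

The proof uses two propositions. The first says that, for generic exponents, a germ
does not depend on the way it was produced.

Fix a finite set $\mathcal C\subset\R\cup\{\infty\}$ and a finite set of labels at
each $c\in\mathcal C$. A \emph{table} consists of a weight $\mu$ and, for each label
$i$ at $c$, an exponent $\lambda_{c,i}$ and a size $m_{c,i}\ge0$. The sizes at each
point have the same sum $N\ge1$, and (\ref{fuchs}) holds. Labels of size $0$ are
called empty. Tables and their germs are considered up to simultaneous twists.

A \emph{choice} $i=(i_c)$ selects one label at each point. The \emph{move} $E_i$
twists the selected exponents to $0$ and then applies $E$. The selected labels serve
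as the deleted blocks and as the completing blocks. The weight at which $E$ is
applied and the new rank are
\begin{equation}\label{Ni}
\mu_i=\mu+\sum_c\lambda_{c,i_c},\qquad N_i=\sum_c(N-m_{c,i_c})-N .
\end{equation}
Each move is an involution on tables, and also on germs by Proposition \ref{P2}.

Call a table \emph{generic} if it, and every table reached from it by moves and
relabellings, has two properties. First, the labels at each point have distinct
slopes. Second, $\mu_i^0\neq0$ unless all the labels of $i$ have size $N$. These are
countably many linear conditions on the slopes, and none fails identically on the
hyperplane given by (\ref{fuchs}). So any table can be made generic by an
arbitrarily small change of its slopes.

The germ of a table of rank $1$ is $\prod_c|\Delta(X-ce)|^{\lambda_c}$, where
$\lambda_c$ is the exponent of the nonempty label at $c$ and the factor at $\infty$
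is omitted.

\begin{prop}\label{P5}
Start from a generic table of rank $1$, with its germ at $u\in\R$. Apply a finite
sequence of moves and relabellings along which all ranks are positive. If the final
table has rank $1$, then for all but finitely many $u$ the final germ is the germ of
that table.
\end{prop}

\begin{proof}
By genericity and Proposition \ref{P3}, the nonempty labels always describe the
blocks of the curve.

At a stage of rank $N>1$, every move is defined and has positive rank. Indeed, if
all the labels of $i$ had size $N$, then $\mu_i^0=0$ by (\ref{fuchs}). After the
twists, $\eta\,dx$ would be a holomorphic form on $\mathbb P^1$, hence zero, and
this forces $N=1$. So $\mu_i^0\ne0$, and $N_i\geq1$ by Proposition \ref{P3}.

The argument below involves finitely many stages. We exclude the values of $u$ at
which one of their functions $x$ is critical, is infinite, lies in $\mathcal C$, or
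equals the function of an adjacent stage. All the formal integrals are then defined.

Suppose that $i$ and $j$ differ at a single point $c$. Send $c$ to $\infty$ and twist
the labels of $i$ to $0$. Let $\mu$ be the weight and put $\lambda=\lambda_{c,j_c}$.
Since twists at $\infty$ change only the weight of a germ, Proposition \ref{P2} gives
\begin{equation}\label{tri}
E_jE_if=I^\lambda I^\mu f=I^{\lambda+\mu}f=E_jf .
\end{equation}
Compare the two resulting tables. Away from $c$, the unselected exponents have
increased by $\lambda+\mu$ in both. At $c$, the labels $i_c$ and $j_c$ have exponents
$(-\mu,0)$ in the first and $(\mu,0)$ in the second. The other exponents at $c$ are
unchanged in the first and increased by $\mu$ in the second. So the tables differ by
a twist at $c$ and the exchange of $i_c$ and $j_c$. The sizes correspond, since they
are read from the same curve. Thus $E_if$ and $E_jf$ are joined by one move and a
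relabelling.

Now let $N>1$ be the largest rank along the sequence, and let $f$ be the first stage
of rank $N$. Its predecessor is $E_if$ with $N_i<N$, and its successor is $E_jf$ with
$N_j\le N$. Pass from $i$ to $j$ by changing one point at a time. By (\ref{Ni}), each
change adds to the rank a number that does not depend on the other changes. Make the
changes in increasing order of these numbers. The ranks then form a convex sequence
from $N_i<N$ to $N_j\le N$, so all of them, except possibly the last, are less than
$N$. By (\ref{tri}), this gives a route from $E_if$ to $E_jf$ which avoids $f$ and has
no new stage of rank $N$ or more. If $i=j$, we simply delete the two moves. Repeating
the procedure, we reduce to a sequence in which all ranks are $1$.

In a move from rank $1$ to rank $1$, exactly two selected labels are empty. Send one
of the two points to $\infty$. After the twists, the germ is $|\Delta(X-ce)|^\lambda$.
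Here $\lambda^0$ and $\lambda^0+\mu^0$ are nonzero, by genericity and (\ref{fuchs}).
The third formula of Proposition \ref{P2} shows that its transform is the germ of the
new table.
\end{proof}

The second proposition converts formal equalities into exact ones.

\begin{prop}\label{P6}
Let $\Phi$ and $g$ be analytic on an open subset of $\R^m$. Suppose that $\Phi$ is
proper, has minimum $0$, and has a single critical point, which is nondegenerate.
Suppose that $\int g\,e^{-t\Phi}$ converges absolutely for large $t$ and is
$O(t^{-k})$ for every $k$. Then it vanishes for every $t$ for which it converges
absolutely.
\end{prop}

\begin{proof}
Put $G(v)=\int_{\{\Phi\le v^2\}}g$ for $v\geq0$. By the analytic Morse lemma, $G$ is a
convergent power series near $0$. By Watson's lemma and the hypothesis, all its
coefficients vanish. For $v>0$ the level sets of $\Phi$ are compact, and the analytic
flow of $\nabla\Phi/|\nabla\Phi|^2$ carries them to one another. So $G$ is analytic on
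$(0,\infty)$, and therefore zero. Thus the image under $\Phi$ of the measure with
density $g$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are clear.

\smallskip\noindent(ii)$\Rightarrow$(iii). By Proposition \ref{P1}, each law
concentrates at its mode times $e$ as $t\to\infty$. So the modes agree. For almost
every $X$ near this point, the integral of $\rho e^{-t\Phi}$ over the fibre of $X$ is
finite for large $t$. Laplace's method shows that the density of $A_V(t)$ at $X$ is
$c(t)e^{tS(X)}(a_0(X)+o(1))$, with $S$ and $a_0$ taken from $f_A$.

Compare the two densities at pairs of such points, along a sequence $t\to\infty$. The
two words have the same $S$ up to an additive constant, and the same $a_0$ up to a
constant factor. By (\ref{scal}), their triples $(x,\eta,\nu)$ agree near the mode.
Since $u$ is a rational function of $(x,\eta)$ for both, the triples agree everywhere,
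up to a homography in $u$. Proposition \ref{P4} shows that the schemes agree.

\smallskip\noindent(iii)$\Rightarrow$(iv). By Proposition \ref{P4}, the two curves
coincide. Since the modes are equal, the two functions $S_\R'$ agree near the common
mode. We first show that $f_A=f_B$.

Transport both words to the coordinate of their final variable, so that only twists
and Euler transforms remain. Let $\mathcal C$ contain every point at which a twist or
an initial singularity occurs. Give labels to the blocks, a completing block taking
the label of the deleted one. When nothing is deleted at a point, use a new label,
empty until that step, whose exponent at that step is the incoming mark. Empty labels
are kept, and their exponents follow the rules at all stages.

The nonempty final labels of $A$ and $B$ can be identified, since the schemes agree.
Add the empty final labels of each word to the other word, as labels that are never
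selected. The words are now two sequences of moves, starting from tables of rank $1$
and ending at the same table.

Choose $x$ near the mode such that the critical configurations of both words leading
to $x$ avoid $\mathcal C\cup\{\infty\}$. This excludes only finitely many values. Make
the final table generic by a small change of slopes, and run both sequences backwards
to define their initial tables. We obtain perturbed germs $\tilde f_A$ and
$\tilde f_B$ near $x$. After normalization at $xe$, their coefficients tend to those
of $f_A$ and $f_B$, on a fixed neighbourhood, as the perturbation tends to $0$.

Apply Proposition \ref{P5} to the moves of $A$ followed by those of $B$ in reverse
order, with a base point leading close to $x$. The result is the germ of the initial
table of $B$. It is based near the initial point of the configuration of $B$. Indeed,
this is so before the perturbation, because the functions $S_\R'$ agree, and the maps
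(\ref{ops}) are continuous there. Applying the moves of $B$ again, we get
$\tilde f_A=\tilde f_B$. In the limit $f_A=f_B$ near $x$, and hence near the mode by
analyticity.

Now let $\chi$ be $\cos\langle\xi,\cdot\rangle$ or $\sin\langle\xi,\cdot\rangle$, with
$\xi\in V$. Let $X_A$ and $X_B$ be the final variables. On
$\mathcal D_A\times\mathcal D_B$ take
$$\Phi=\Phi_A+\Phi_B-\min(\Phi_A+\Phi_B),\qquad
g=\rho_A\rho_B\,\big(\chi(X_A)-\chi(X_B)\big).$$
By Fubini's theorem, the Laplace series of $\int g\,e^{-t\Phi}$ is a multiple of the
formal integral of $f_A(X)f_B(X')(\chi(X)-\chi(X'))$. This vanishes by antisymmetry.
Propositions \ref{P1} and \ref{P6} give $\int g\,e^{-t\Phi}=0$ for every $t$
admissible for both words. Hence $A_V(t)$ and $B_V(t)$ have the same characteristic
function.
\end{proof}

\begin{remark}
A real identity at a single scale is not enough. The product of independent real
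variables of laws $\beta^{(1)}_{a,b}$ and $\beta^{(1)}_{a+b+1,c}$ has the law
$\beta^{(1)}_{a,b+c}$ tilted by $b+cx$, as Mellin transforms show. On $2\times2$ real
symmetric matrices, divide $\mathbb E\Delta(X)^s$ by
$\Gamma_\Omega(a+s)/\Gamma_\Omega(a+b+c+1+s)$, where $\Gamma_\Omega$ is the gamma
function of the cone. Both laws give polynomials in $s$. For the product, the
polynomial vanishes at $s=-a-b$. For the tilted law, its value there is a nonzero
multiple of $bc(b+c)$. So the two laws differ.
\end{remark}

We turn to words without tilts, resonant or not. Such a word has two further
interpretations.

The first is in homogeneous coordinates. Start from the real pair $(U,D)=(W_0,1)$. A
homography acts through its matrix, with the sign that keeps $D>0$. A multiplication
of the first kind gives $(WU,D)$. One of the second kind gives $(G_{tp}U,G_{tq}D)$,
with new independent gamma variables. Then $U/D\sim A_\R(t)$. Weighting by
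$D^{-\eps t}$ replaces $q$ by $q-\eps$ in each variable of the second kind. It also
inserts, before each homography with a finite pole $c$, the tilt at $c$ with
$\tau=-\eps$. This defines a word $A^\eps$.

The second is the \emph{free version}, defined for large $t$. The beta variables are
replaced by freely independent variables whose $S$-transforms are the reciprocals of
\begin{equation}\label{free}
\frac{tp+\sigma}{tp+tq+\sigma}\quad\hbox{(first kind)},\qquad
\frac{tp+\sigma}{tq-1-\sigma}\quad\hbox{(second kind)}.
\end{equation}
These are the free beta laws \cite{Yo}. Their supports are compact in $(0,1)$ and
$(0,\infty)$, and shrink to $p/(p+q)$ and $p/q$ as $t\to\infty$. They are the limiting
spectral laws of real symmetric beta matrices with parameters $\kappa tp,\kappa tq$ as
$r\to\infty$ \cite{Wa}. Independent orthogonally invariant matrices are asymptotically
free \cite{VDN,CS}. So the free version is the limiting spectral law of
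$A_V(\kappa t)$.

\begin{theorem}\label{T2}
For any two beta words $A$ and $B$ without tilts, the following statements are
equivalent.
\begin{enumerate}
\item[(i)] For all small $\eps>0$ and all large $t$, the two real laws of $U/D$
weighted by $D^{-\eps t}$ coincide.
\item[(ii)] The free versions of $A$ and $B$ have the same law for all large $t$.
\item[(iii)] $A_V(t)=B_V(t)$ on real symmetric matrices of every size, for all $t$
admissible for both words.
\item[(iv)] $A_V(t)=B_V(t)$ for every $V$ and all $t$ admissible for both words.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $A^\eps$ is unimodal for small $\eps$. Use the coordinates
$\omega_j=\log(w_j/(1-w_j))$ for the first kind and $\omega_j=\log w_j$ for the second.
By induction on the instructions, $|X-c|$ is, for every $c\notin J$, a ratio of
polynomials in the $e^{\omega_j}$ with nonnegative coefficients. For a multiplication of
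the first kind and $c\ge\sup J$, this follows from $c-WX=(c-X)+(1-W)X$. So the phase of
$A^\eps$ is $\varphi_0+\eps\psi$, where $\psi$ has bounded first and second derivatives.
The function $\varphi_0$ is a sum of functions of one variable with positive second
derivatives and nonzero limiting slopes. Unimodality follows.

Next we examine the scheme of $A^\eps$, adding $\eps t$ to the exponents and marks at
$\infty$. After this normalization, a homography together with its tilt simply
transports the blocks. The initial exponents at $0,1,\infty$ and the marks at $0,\infty$
all have the form
\begin{equation}\label{form}
(a+j\eps)t+(j-1)\kappa,\qquad j\in\{0,1,2,\dots\},\qquad a>0\ \hbox{ if }j=0 .
\end{equation}
Adding $\mu$ preserves this form: it increases $a$ for the first kind, and increases $j$
by $1$ for the second. By induction, each point carries at most one block of exponent
$0$, and all other exponents have the form (\ref{form}).

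For the two words together, the pairs $(a,j)$ lie in a finite set independent of $\eps$.
Except for finitely many $\eps$, distinct pairs give distinct slopes, and none gives
slope $0$. For such $\eps$, both $A^\eps$ and $B^\eps$ are nonresonant, and slopes
determine exponents. Consider the statement
\begin{center}
$(*)$\quad for all small $\eps>0$, the words $A^\eps$ and $B^\eps$ have the same curve
and the same mode.
\end{center}

Assume $(*)$. Except for finitely many $\eps$, the schemes of $A^\eps$ and $B^\eps$
agree, and Theorem \ref{T1} gives $A^\eps_V(t)=B^\eps_V(t)$. Fix a small $\eps_0$. The
weight defining $A^\eps$ from $A$ has the form $e^{-t\eps\Psi}$. For $0\le\eps\le\eps_0$
it is bounded by $1+e^{-t\eps_0\Psi}$, which is integrable for large $t$. By dominated
convergence, the identity extends to all these $\eps$. This gives (i). It also gives (iv)
for large $t$, and then for all admissible $t$ by analyticity in $t$.

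Conversely, (i) implies $(*)$, by the Laplace argument in the proof of Theorem \ref{T1}.
Also (iv)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(ii) follows by letting
$r\to\infty$. It remains to show that (ii) implies $(*)$.

Let $G$ be the Cauchy transform of the free version, put $\eps=1/t$, and set
\begin{equation}\label{xz}
x=z-\frac1{G(z)},\qquad \eta=-\eps\,G(z).
\end{equation}
We claim that these points lie on the curve of $A^\eps$. Since $G$ is analytic on the
connected complement of the support, it is enough to check this on any open set of $z$.
For large $z$ and $\sigma=zG(z)-1=-x\eta/\eps$, the definition of the $S$-transform
\cite{VDN} says that $1/x$ is its value at $\sigma$. Initially, (\ref{free}) therefore
gives $\eta=p_0/x-q_0/(1-x)$.

A free multiplication keeps $x\eta$ fixed and multiplies $x$ by
$$\frac{p-x\eta}{p+q-x\eta}\qquad\hbox{or}\qquad\frac{p-x\eta}{q-\eps+x\eta}.$$
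By (\ref{ops}), this is also the effect of the corresponding multiplication in $A^\eps$.

A homography $h$ sends the pair $(x,z)$ to $(h(x),h(z))$. This is clear for affine maps.
For inversion it follows from $G_{X^{-1}}(1/z)=z-z^2G_X(z)$. In $A^\eps$, the tilt
followed by $h$ is transport with a weight of slope $-\eps$. By (\ref{ops}), this also
sends $(x,z)$, where $z=x-\eps/\eta$, to $(h(x),h(z))$. The claim is proved.

Assume (ii). For large $t$, the irreducible curves of $A^{1/t}$ and $B^{1/t}$ share the
arc (\ref{xz}), so they coincide. The free versions concentrate at the modes of $A$ and
$B$ as $t\to\infty$, so these modes are a common point $x^*$. The maps (\ref{ops}) depend
analytically on $\eps$. Hence, on a neighbourhood of $(x^*,0)$ independent of small
$\eps$, each curve is the graph of its function $S_\R'$. The two functions therefore
agree, and so do their zeros near $x^*$, which are the modes of $A^\eps$ and $B^\eps$.
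This is $(*)$.
\end{proof}

\begin{remark}
Statement $(*)$ compares two explicit rational curves, so the criterion is algebraic.
Condition (i) holds, in particular, when the two pairs $(U,D)$ have the same law after
multiplication by independent gamma variables with shapes proportional to $t$. This is
the case for (\ref{i1}), by the independence of the sum and the ratio of two gamma
variables.
\end{remark}

We now apply the principle to continued fractions. Let $(p_j,q_j)_{j\ge1}$ take finitely
many values, with $tp_j,tq_j>\kappa-1$. Let $W_j\sim\beta^{(2)}_{tp_j,tq_j}$ be
independent, and put $F_j(x)=(e+W_j\star x)^{-1}$.

\begin{theorem}\label{T3}
The sequence $F_1\circ\cdots\circ F_j(x)$ converges almost surely, uniformly in
$0\le x\le e$, to a limit $X$ independent of $x$.

Let $A_0,A_1,\dots$ be unimodal nonresonant words with values in $(0,1)$, for which $t$
is admissible on $V$. For each $j\ge1$, form the word consisting of $A_j$, the
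multiplication by $W_j$ and the homography $x\mapsto1/(1+x)$. Suppose that this word is
nonresonant, and has the same real law as $A_{j-1}$ at all large scales. Then
$X\sim(A_0)_V(t)$.
\end{theorem}

\begin{proof}
The convergence is a standard contraction argument. For $x,y\in\Omega$, let $d(x,y)$ be
the least $\lambda\geq0$ such that $x\le(1+\lambda)y$ and $y\le(1+\lambda)x$. It is
invariant under inversion and under the maps $P(w)$, $w\in\Omega$. If $x,y\le Me$, then
$y\le\frac M{1+M}(e+y)$, and likewise for $x$. Hence
$$d(e+x,e+y)\le\frac{M}{1+M}\,d(x,y).$$
Let $M_j$ be the largest eigenvalue of $W_j$. The images of $\{0\le x\le e\}$ under
$F_1\circ\cdots\circ F_j$ are nested compact sets. Their diameter is at most
$M_j\prod_{i<j}M_i/(1+M_i)$. This bound tends to $0$ in probability, so the diameters
tend to $0$ almost surely.

If $Z$ is $K$-invariant and independent of $W_j$, then $Z\star W_j$ and $W_j\star Z$ are
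$K$-invariant and have the same eigenvalues. So they have the same law. By Theorem
\ref{T1}, $F_j$ therefore sends $(A_j)_V(t)$ to $(A_{j-1})_V(t)$. Thus
$F_1\circ\cdots\circ F_j$, applied to an independent variable of law $(A_j)_V(t)$, has law
$(A_0)_V(t)$ for every $j$. Let $j\to\infty$.
\end{proof}

As an illustration we transfer (\ref{i2}). Let $BH_V(v)$ have density proportional to
$$\Delta(x)^{a-\kappa}\Delta(e-x)^{b-\kappa}\,{}_2F_1(p,q;d;x)
\quad\hbox{on }\Omega\cap(e-\Omega),$$
where ${}_2F_1$ is the hypergeometric function of the cone \cite[Chapter XV]{FK}.

\begin{prop}\label{P7}
Suppose that $a$, $b$, $p$, $q$, $d-a$, $d-p$, $a+b-p$ and $b+d-p-q$ all exceed
$\kappa-1$. If $X\sim BH_V(v)$ and $W\sim\beta^{(2)}_{a+b-p,\,d-a}$ are independent, then
$(e+X\star W)^{-1}\sim BH_V(v')$.
\end{prop}

\begin{proof}
We absorb $t$ into $v$. By Euler's integral \cite[Proposition XV.3.2]{FK} and
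(\ref{ker}), $BH_V(v)$ is the law of the following word. Start from
$\beta^{(1)}_{b+d-p-q,\,p}$, multiply by $\beta^{(1)}_{b,\,d-p}$, apply $x\mapsto1-x$, and
tilt by $\Delta(X)^{a-d}$.

The tilt is integrable. Indeed, the series of ${}_2F_1$ in spherical polynomials has
nonnegative coefficients. The term of index $m$ acquires the factor $(a)_m/(a+b)_m$ when
integrated against $\beta^{(1)}_{a,b}$. By Stirling's formula, this factor is at most a
constant times $(d)_m/(d+b)_m$, which is the factor for the untilted law. The same
argument applies to $v'$.

Assume for the moment that $d-q$ and $a+b-q$ are positive as well. The ten positive
numbers so obtained are permuted by $v\mapsto v'$. Let $w$ be the variable of Euler's
integral, and put $\xi=x/(1-x)$ and $\zeta=w/(1-w)$. Then
\begin{align*}
e^{-\varphi}&=x^a(1-x)^bw^p(1-w)^{d-p}(1-wx)^{-q}\\
&=\xi^a\zeta^p(1+\xi)^{q-a-b}(1+\zeta)^{q-d}(1+\xi+\zeta)^{-q}.
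\end{align*}
So $\varphi$ has a positive definite Hessian in $(\log\xi,\log\zeta)$. Moreover
$\varphi\ge0$, because $1-wx\ge\max(1-w,1-x)$. Since $\varphi-\delta\varphi_0$ has the
same form with nearby parameters, it is nonnegative for small $\delta$. Hence the word is
unimodal.

Its scheme has rank $2$ and the exponents
$$\{a-\kappa,\ a-d\}\hbox{ at }0,\quad \{b-\kappa,\ b+d-p-q-\kappa\}\hbox{ at }1,\quad
\{p-a-b,\ q-a-b\}\hbox{ at }\infty .$$
The multiplication by $W$ deletes $a-d$ and $p-a-b$. For generic $v$, no surviving block
has the slope of a mark, in either multiplication. So both sides of (\ref{i2}) are
nonresonant, and Theorem \ref{T1} gives the assertion for these $v$. Expectations of
bounded functions under the two laws are analytic in $v$ on the convex open set of the
statement. The assertion therefore holds on all of that set.
\end{proof}

\begin{remark}
For $(p,q,d)=(a,b,a+a')$, the map $v\mapsto v'$ exchanges $a$ and $a'$. Let
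$a,a',b>\kappa-1$, and let the laws of $W_1,W_2,\dots$ alternate between
$\beta^{(2)}_{b,a}$ and $\beta^{(2)}_{b,a'}$. Proposition \ref{P7} and the proof of
Theorem \ref{T3} show that the continued fraction has the law $\mu_{a,a',b}$ of
\cite{HMR}.

We use the ordinary inverse $y^{-1}$, whereas \cite{HMR} uses the Cholesky quotient of $e$
by $y$; see also \cite{Ha}. The two have the same eigenvalues. For $r\geq2$ they have
different laws when $y$ has a $K$-invariant density, since the first diagonal entry of the
quotient is $1/y_{11}$, which is almost surely less than $(y^{-1})_{11}$. With the Cholesky
quotient, the identities above should therefore be read as identities for the eigenvalues.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ABO} J. Arista, E. Bisi, N. O'Connell, Matsumoto--Yor and Dufresne type theorems
for a random walk on positive definite matrices, Ann. Inst. H. Poincar\'e Probab. Statist.
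60 (2024).
\bibitem{ALP} C. Asci, G. Letac, M. Piccioni, Beta-hypergeometric distributions and random
continued fractions, Statist. Probab. Lett. 78 (2008), 1711--1721.
\bibitem{Be} E. Bernadac, Random continued fractions and inverse Gaussian distribution on a
symmetric cone, J. Theoret. Probab. 8 (1995).
\bibitem{CL} J.-F. Chamayou, G. Letac, Explicit stationary distributions for compositions of
random functions and products of random matrices, J. Theoret. Probab. 4 (1991), 3--36.
\bibitem{CS} B. Collins, P. \'Sniady, Integration with respect to the Haar measure on
unitary, orthogonal and symplectic group, Comm. Math. Phys. 264 (2006).
\bibitem{CB} W. Crawley-Boevey, On matrices in prescribed conjugacy classes with no common
invariant subspace and sum zero, Duke Math. J. 118 (2003).
\bibitem{FK} J. Faraut, A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University
Press, 1994.
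\bibitem{Ga} W. L. Gan, Reflection functors and symplectic reflection algebras for wreath
products, Adv. Math. 205 (2006).
\bibitem{Ha} A. Hassairi, Criteria of convergence of a non ordinary random continued
fractions on a symmetric cone, arXiv:1610.05553.
\bibitem{HMR} A. Hassairi, M. Masmoudi, O. Regaig, Beta-hypergeometric probability
distribution on symmetric matrices, arXiv:1302.3514.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I},
Springer, 1983.
\bibitem{Ka} N. M. Katz, \emph{Rigid Local Systems}, Princeton University Press, 1996.
\bibitem{KS} B. Ko{\l}odziejek, K. Szpojankowski, On the empirical spectral distribution of
matrix perpetuities, arXiv:2605.31054.
\bibitem{LP} G. Letac, M. Piccioni, Random continued fractions with beta-hypergeometric
distribution, Ann. Probab. 40 (2012), 1105--1134; arXiv:1004.1192.
\bibitem{Os} T. Oshima, \emph{Fractional Calculus of Weyl Algebra and Fuchsian Differential
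Equations}, MSJ Memoirs 28, 2012.
\bibitem{Sz} K. Szpojankowski, On the Matsumoto--Yor property in free probability,
arXiv:1511.01930.
\bibitem{VDN} D. Voiculescu, K. Dykema, A. Nica, \emph{Free Random Variables}, American
Mathematical Society, 1992.
\bibitem{Wa} K. W. Wachter, The limiting empirical measure of multiple discriminant ratios,
Ann. Statist. 8 (1980).
\bibitem{Yo} H. Yoshida, Remarks on a free analogue of the beta prime distribution,
arXiv:1906.00661.
\end{thebibliography}
\end{document}
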